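\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb,cite}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathrm{trace}}

\title{\LARGE \bf Sensor Selection for Kalman Filtering Is Inapproximable\\ Even for Spatially Invariant Systems on a Ring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a stable linear system on a ring of $n$ nodes with a circulant dynamics matrix, we study how to choose a prescribed number of nodes to measure so that the steady state mean square error of the Kalman filter is smallest. The noises are independent and identical across nodes and the sensors have equal cost, so no candidate sensor can be told from any other. We show that, unless $P=NP$, no polynomial-time algorithm approximates this problem within a factor $2^{n^c}$, for an absolute constant $c>0$, whereas measuring consecutive nodes achieves the factor $2^{O(n)}$. In terms of the spectral radius $\rho$, every selection achieves the factor $1/(1-\rho^2)$. We show, again unless $P=NP$, that polynomial-time algorithms can improve on this by at most a polylogarithmic factor in $1/(1-\rho)$. On a two-dimensional torus, we rule out the factor $2^{n^a}$ for every constant $a$. The hard instances have dense, nonsymmetric dynamics, with $\rho\to1$ as $n$ grows.
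\end{abstract}

\section{Introduction}

A designer who can afford only a few sensors must decide where to install them. When the measurements feed a Kalman filter and the criterion is the trace of its steady state error covariance, this is the {\it Kalman filtering sensor selection (KFSS)} problem. Work on its complexity has removed possible causes of difficulty one at a time, such as instability and unequal sensor costs. In this paper, we remove every difference between the candidate sensors. We consider {\it spatially invariant} systems on a ring or a torus, in which a shift of the nodes carries any sensor to any other and leaves the whole instance unchanged. Such systems are a standard tractable class in distributed control, because the Fourier transform decouples them \cite{bamieh}. The closest earlier results are the following.

In \cite{zhang}, the authors proved that KFSS is NP-hard, using either unstable dynamics (by way of \cite{olshevsky}) or unequal costs. They also bounded the performance of an arbitrary selection in terms of the system matrices. In \cite{ye}, Ye, Roy and Sundaram ruled out constant-factor approximation for stable systems with equal costs. They asked which non-constant ratios are achievable, and which classes of systems can be approximated well. Their result was extended to the {\it a posteriori} error and to sensor attacks in \cite{yejournal}, and to LQG co-design in \cite{tzoumas}; see \cite{survey} for a recent survey. The reduction in \cite{ye} writes a set system into the rows of the measurement matrix. In contrast, our measurement matrix is the identity, and all single sensors perform equally well.

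In \cite{tang}, the author studied noiseless state recovery for spatially invariant systems. On a ring, $B$ consecutive sensors make the system observable whenever any $B$ sensors do \cite[Prop.~2.1, Cor.~2.6]{tang}. Thus the minimal observability problem, which is NP-hard in general \cite{olshevsky}, is trivial on a ring. A hardness proof for rings therefore has to exploit conditioning rather than rank.

The papers \cite{codenotti} and \cite{greenfeld} established hardness under translation symmetry in other settings, namely for cliques and colorings of circulant graphs and for translational tilings. From \cite{greenfeld} we borrow the general plan of forcing structure through many invariant constraints and merging them with an extra cyclic factor. Neither paper concerns estimation, and we know of no earlier hardness result for KFSS on spatially invariant systems.

We make three contributions, with all hardness statements assuming $P\neq NP$. First, on a two-dimensional torus with $n$ nodes, no polynomial-time algorithm has ratio $2^{n^a}$, for any constant $a$.

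Our second and main contribution concerns the ring. There we rule out the ratio $2^{n^{1/101}}$. We also show that the ratio $1/(1-\rho^2)$, where $\rho$ is the spectral radius, is optimal up to a polylogarithmic factor in $1/(1-\rho)$. Since that ratio is achieved by installing {\it no sensors at all}, the negative result of \cite{ye} holds at nearly its greatest possible strength, even under complete symmetry. The proof forces every good selection to consist of approximate regular polygons, whose (prime) numbers of vertices encode an independent set in a graph.

Third, we show that consecutive sensors on a ring have ratio $2^{O(n)}$, however close $\rho$ is to one. Hence the best polynomial-time ratio on rings is $2^{n^{\Theta(1)}}$, and the result for the torus does not extend to the ring.

Section~\ref{sec:form} defines the problem, and Section~\ref{sec:complexity} proves the lower bounds. Section~\ref{sec:consec} analyzes consecutive placement, and Section~\ref{sec:concl} concludes.

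\subsection{Notation and terminology}
We write $\Z_m$ for the integers modulo $m$, and $e(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$. For $\theta\in\R/\Z$, $|\theta|$ is the distance to the nearest integer. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and the conjugate transpose by $(\cdot)^H$. The characters of $\Z_m$ are the functions $s\mapsto e(\xi s/m)$, and those of a product group are products of such functions. We identify a character with its frequency $\xi$. If $f$ is a linear combination of characters, or a polynomial, then $\|f\|_c$ is the Euclidean norm of its coefficient vector. Sizes of multisets and sums over them count multiplicity, and $\uplus$ is the multiset union.

\section{Problem Formulation}\label{sec:form}

Let $\Gamma=\Z_{n_1}\times\Z_{n_2}$ be a set of $n=n_1n_2$ nodes. We call $\Gamma$ a {\it torus}, and a {\it ring} if $n_2=1$. Each node carries one scalar state, and
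\begin{equation*}
x[t+1]=Ax[t]+w[t],\qquad y_s[t]=x_s[t]+\nu_s[t],\quad s\in\Gamma.
\end{equation*}
Here $w$ and $\nu$ are independent zero-mean white Gaussian processes with covariances $W=I$ and $V=\sigma^2I$. We fix any $\sigma\in[0,1]$, so our results cover both noisy sensors and the noiseless sensors used in \cite{ye}.

The real matrix $A$ is {\it spatially invariant} if $A_{ss'}$ depends only on $s-s'$. On a ring, this means that $A$ is circulant. The characters of $\Gamma$ are then orthogonal eigenvectors of $A$, so its spectral radius is $\rho=\|A\|$. We assume that $\rho<1$.

For a selection $S\subseteq\Gamma$, let $C_S$ consist of the rows of $I$ indexed by $S$, and let $D=C_S^TC_S$. The steady state {\it a priori} and {\it a posteriori} error covariances $\Sigma=\Sigma(S)$ and $\Sigma^*=\Sigma^*(S)$ of the Kalman filter satisfy \cite{anderson}
\begin{equation}\label{eq:dare}
\begin{split}
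\Sigma&=A\Sigma^*A^T+I,\\
\Sigma^*&=\Sigma-\Sigma C_S^T(C_S\Sigma C_S^T+\sigma^2I)^{-1}C_S\Sigma.
\end{split}
\end{equation}
The inverse exists because $\Sigma\succeq I$.

\begin{problem}\label{prob}
(Spatially invariant KFSS) Given $\Gamma$, the entries of a rational spatially invariant matrix $A$ with $\rho<1$, and an integer $1\le B<n$, minimize $\tr(\Sigma(S))$ over all $S\subseteq\Gamma$ with $|S|\le B$.
\end{problem}

For an algorithm $\mathcal A$, let $r_{\mathcal A}$ be the trace obtained by its selection divided by the optimal trace. Every selection satisfies
\begin{equation*}
I\preceq\Sigma(S)\preceq\Sigma(\emptyset)=\sum_{t\ge0}A^t(A^T)^t\preceq\frac{I}{1-\rho^2},
\end{equation*}
and so every algorithm has
\begin{equation}\label{eq:trivial}
r_{\mathcal A}\le 1/(1-\rho^2).
\end{equation}

\section{Complexity Analysis}\label{sec:complexity}

Both reductions rest on three lemmas, which are proved in the appendix. The first relates the error to how nearly an undamped mode can avoid the sensors. For $S\ne\Gamma$, define
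\begin{equation*}
\tau(A,S)=\min\{\|(\omega I-A)z\|:\ |\omega|=\|z\|=1,\ Dz=0\},
\end{equation*}
where $\omega$ and $z$ are complex. Note that
\begin{equation}\label{eq:lip}
|\tau(A,S)-\tau(A',S)|\le\|A-A'\|.
\end{equation}

\begin{lemma}\label{lem:tau}
If $\|A\|<1$ and $S\neq\Gamma$, then
\begin{equation*}
\frac{1}{2\tau(A,S)}\le\|\Sigma(S)\|\le\frac{200}{\tau(A,S)}.
\end{equation*}
\end{lemma}

Bounds of this general kind appear in \cite{gahinet}. Our upper bound adapts the time-cutoff argument that derives observability from resolvent estimates \cite{burq}.

\begin{definition}
A {\it test} on a finite abelian group $G$ is a nonempty set $\Omega$ of characters of $G$. For a multiset $X$ in $G$, let
\begin{equation*}
\kappa_\Omega(X)=\min_{f\in\mathrm{span}(\Omega),\ \|f\|_c=1}\Big(\sum_{x\in X}|f(x)|^2\Big)^{1/2}.
\end{equation*}
Given a list of tests, $\kappa(X)$ denotes the minimum of $\kappa_\Omega(X)$ over the list.
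\end{definition}

The second lemma realizes any list of tests in one system, by giving each test its own temporal frequency.

\begin{lemma}\label{lem:real}
Consider $J\ge1$ tests on $G=\Z_{g_1}\times\Z_{g_2}$, where $|G|\ge3$. Let $R>2J$ be coprime to $g_1$, and put $\Gamma=G\times\Z_R\cong\Z_{g_1R}\times\Z_{g_2}$ and $n=|\Gamma|$. Let $\delta\in(0,n^{-2}]$ be rational. In time polynomial in $n$ and the bit length of $\delta$, one can compute a rational spatially invariant $A$ on $\Gamma$ with $\delta/2\le1-\rho\le3\delta/2$ such that the following holds. For every $S\subsetneq\Gamma$, with $X$ the multiset obtained by projecting $S$ to $G$:
\begin{enumerate}
\item[(a)] If $\kappa(X)\ge1$, then $\tr(\Sigma(S))\le200n^3$.
\item[(b)] If $\kappa(X)\le\delta$, then $\tr(\Sigma(S))\ge1/(11\delta)$.
\end{enumerate}
\end{lemma}

We will take $G=\Z_k\times K$ with $k\ge2$. A multiset $X$ in $G$ then splits into {\it layers} $X_i$, $i\in\Z_k$, which are multisets in $K$. A test $F$ on $K$ gives two tests on $G$:
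\begin{equation*}
F^+=\Z_k\times F,\qquad F^-=(\Z_k\setminus\{0\})\times F.
\end{equation*}
The first examines every layer, and the second excuses one layer.

\begin{lemma}\label{lem:layers}
With the above notation, the following hold.
\begin{enumerate}
\item[(a)] $\kappa_{F^+}(X)=\sqrt k\,\min_i\kappa_F(X_i)$.
\item[(b)] If $\kappa_F(X_i)\ge1$ for all but at most one $i$, then $\kappa_{F^-}(X)\ge1$.
\item[(c)] If $i\ne j$, then $\kappa_{F^-}(X)\le\sqrt k\,\kappa_F(X_i\uplus X_j)$.
\end{enumerate}
\end{lemma}

\subsection{Inapproximability on the torus}

We reduce from the following problem, which is NP-complete \cite{garey}.

\begin{definition}
(Independent Set) Consider a graph on $\{1,\dots,N\}$ and an integer $2\le k\le N$. Say that vertices $u,v$ {\it conflict} if they are equal or adjacent. The problem is to decide whether there are vertices $v_i$, $i\in\Z_k$, such that $v_i$ and $v_j$ do not conflict for any $i\ne j$.
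\end{definition}

We also need a theorem of R\'edei and Megyesi \cite{redei}; see \cite{lovasz} for a short proof.

\begin{lemma}\label{lem:redei}
Let $p$ be an odd prime. If a set of $p$ points of $\Z_p^2$ is not a line, then the differences of its points determine at least $(p+3)/2$ directions.
\end{lemma}

\begin{theorem}\label{thm:torus}
If $P\ne NP$, then for every positive integer $a$, no polynomial-time algorithm for Problem~\ref{prob} has $r_{\mathcal A}\le2^{n^a}$ on all torus instances.
\end{theorem}

\begin{proof}
Given an instance of Independent Set, choose a prime $2N^2<p\le4N^2$. Let $K=\Z_p^2$, so that $G\cong\Z_{kp}\times\Z_p$, and let $B=kp$. To vertex $v$, assign the direction $d_v=(1,v)$ and the frequency $\xi_v=(-v,1)$. We use two kinds of tests:
\begin{itemize}
\item $F_\xi^+$, where $F_\xi=\{j\xi:j\in\Z_p\}$, for each $\xi\in\Z_p^2$ such that $\xi\cdot d_v\ne0$ for all $v$. We call such $\xi$ {\it free}; for example, $(1,0)$ is free.
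\item $F_{uv}^-$, where $F_{uv}=\{0,\xi_u,N\xi_v,\xi_u+N\xi_v\}$, for each conflicting pair $u,v$.
\end{itemize}
Apply Lemma~\ref{lem:real} with the least $R>2J$ such that $R\equiv1\pmod{kp}$, and with $\delta=n^{-3}2^{-n^a-12}$. This takes time polynomial in $N$.

Suppose that $(v_i)$ is an independent set, and let $X_i$ be the line spanned by $d_{v_i}$. Two characters $\xi,\xi'$ are orthogonal on this line if $\xi\cdot d_{v_i}\ne\xi'\cdot d_{v_i}$. Hence $\kappa_{F_\xi}(X_i)=\sqrt p$ for every free $\xi$. If $v_i\notin\{u,v\}$, the products of the elements of $F_{uv}$ with $d_{v_i}$ are $0$, $b$, $Nb'$ and $b+Nb'$, where $b=v_i-u$ and $b'=v_i-v$. They are distinct modulo $p$, because $0<|b|,|b'|<N$. So $\kappa_{F_{uv}}(X_i)=\sqrt p$ as well. When $u,v$ conflict, at most one $v_i$ lies in $\{u,v\}$. Lemma~\ref{lem:layers}(a),(b) give $\kappa(X)\ge1$, and the selection $X\times\{0\}$ has trace at most $200n^3$.

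Conversely, suppose that $|X|\le kp$ and $\kappa(X)>0$. For free $\xi$, the span of $F_\xi$ consists of all functions of $\xi\cdot x$. By Lemma~\ref{lem:layers}(a), $\xi\cdot x$ takes all $p$ values on each layer. The budget then forces each layer to have exactly $p$ points, on which $\xi\cdot x$ is injective. Consequently, a nonzero $\xi$ orthogonal to the difference of two points of a layer is not free, so that difference is parallel to some $d_v$. Since $N<(p+3)/2$, Lemma~\ref{lem:redei} shows that each $X_i$ is a line with some direction $d_{v_i}$.

Assume that $u=v_i$ and $v=v_j$ conflict for some $i\ne j$. The function $e(\xi_u\cdot x/p)$ has a constant value $\alpha$ on $X_i$, and $e(N\xi_v\cdot x/p)$ has a constant value $\beta$ on $X_j$. Then
\begin{equation*}
\big(e(\xi_u\cdot x/p)-\alpha\big)\big(e(N\xi_v\cdot x/p)-\beta\big)
\end{equation*}
is a nonzero element of $\mathrm{span}(F_{uv})$ that vanishes on both layers. Lemma~\ref{lem:layers}(c) gives $\kappa(X)=0$, a contradiction. Thus $(v_i)$ is an independent set.

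Now run an algorithm with $r_{\mathcal A}\le2^{n^a}$. If an independent set of size $k$ exists, the output has trace at most $200n^32^{n^a}<1/(11\delta)$. By Lemma~\ref{lem:real}(b), its projection has $\kappa(X)>0$, so its layers are lines whose directions give an independent set. Checking whether the output has this form decides the given instance in polynomial time.
\end{proof}

\subsection{Inapproximability on the ring}

A cyclic group has at most one subgroup of each order, so there are no lines of different directions to choose from. We replace them by regular polygons with different prime numbers of vertices, rounded to the nodes of the ring. Rank arguments and Lemma~\ref{lem:redei} are replaced by the next two lemmas, which are proved in the appendix. The first is in the spirit of the Erd\H{o}s--Tur\'an theorem on roots of polynomials \cite{erdos}.

\begin{lemma}\label{lem:sum}
Let $z_1,\dots,z_q$ lie on the unit circle, let $M\ge2$ be an integer, and let $\varepsilon>0$. Suppose that $\sum_s|Q(z_s)|^2\ge\varepsilon^2\|Q\|_c^2$ for all polynomials $Q$ of degree less than $M$. Then $q\ge M$ and
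\begin{equation*}
\Big|\sum_{s=1}^qz_s\Big|\le q-M+1+2\ln(q^2/\varepsilon).
\end{equation*}
\end{lemma}

\begin{lemma}\label{lem:polygon}
Let $N$ be sufficiently large, let $M\ge N^7$ be an integer, and let $M_1,\dots,M_N$ be distinct primes in $[M,2M]$. Call $\xi\in\{1,\dots,M^4\}$ {\it free} if no $M_v$ divides it. Suppose that $\theta_1,\dots,\theta_q\in\R/\Z$, where $M\le q\le M+N^3$, and that
\begin{equation*}
\Big|\sum_{s=1}^qe(\xi\theta_s)\Big|\le2N^3\quad\text{for all free }\xi.
\end{equation*}
Then there are $v$ and $s$ such that all but at most $M/40$ of the $q$ points lie within $\eta\triangleq M^{-7/2}$ of the regular polygon $\theta_s+\frac1{M_v}\Z$.
\end{lemma}

\begin{theorem}\label{thm:ring}
Let $\delta(n)$ be rational and computable in time polynomial in $n$, with $2^{-n^{1/100}}\le\delta(n)\le n^{-4}$ for all large $n$. If $P\ne NP$, then no polynomial-time algorithm for Problem~\ref{prob} has
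\begin{equation}\label{eq:ratio}
r_{\mathcal A}\le\frac{1}{2500\,n^3\,\delta(n)}
\end{equation}
on all sufficiently large ring instances that satisfy $\delta(n)/2\le1-\rho\le3\delta(n)/2$.
\end{theorem}

\begin{proof}
Consider an instance of Independent Set. We may assume that $N$ exceeds any fixed constant. By Chebyshev's estimates, $[N^7,2N^7]$ contains at least a constant times $N^7/\ln N$ primes. It is a union of $N^5$ intervals of length $N^2$, so one of these contains $N$ primes. We can therefore find in polynomial time primes
\begin{equation*}
M=M_1<\dots<M_N\le M+N^2,\qquad N^7\le M\le2N^7.
\end{equation*}
Set $m=kM^6+1$ and $B=k(M+N^2)$. Let $K=\Z_m$, which we view as $\frac1m\Z/\Z$ with characters $\theta\mapsto e(\xi\theta)$. Since $k$ and $m$ are coprime, $G=\Z_k\times K$ is cyclic.

For $1\le\xi\le M^4$, let $F_\xi=\{0,\xi,\dots,(M-1)\xi\}$. These frequencies are distinct modulo $m$. Their span consists of the functions $Q(e(\xi\theta))$ with $\deg Q<M$, and such a function has coefficient norm $\|Q\|_c$. The tests are:
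\begin{itemize}
\item $F_\xi^+$, for each $\xi$ that is free in the sense of Lemma~\ref{lem:polygon};
\item $F_\xi^-$ with $\xi=M_uM_v$, for each conflicting pair $u,v$.
\end{itemize}
There are $J\le M^4+N^2$ tests. Apply Lemma~\ref{lem:real} with $g_1=km$, $g_2=1$, $R=km+1$ and $\delta=\delta(n)$. This gives a ring instance with $n=km(km+1)=O(N^{88})$. In particular $n\le N^{100}$, and so $\delta\ge2^{-N}$.

Suppose that $(v_i)$ is an independent set. Let $X_i$ consist of the points $j/M_{v_i}$, $0\le j<M_{v_i}$, each rounded down to a multiple of $1/m$. The rounded points are distinct, and $|X|\le B$. Take $\xi\le M^4$ not divisible by $M_{v_i}$, and $Q$ with $\deg Q<M$ and $\|Q\|_c=1$. The numbers $e(\xi j/M_{v_i})$ run through all $M_{v_i}$th roots of unity, so
\begin{equation*}
\sum_j|Q(e(\xi j/M_{v_i}))|^2=M_{v_i}.
\end{equation*}
The derivative of $Q(e(\xi\theta))$ in $\theta$ has modulus at most $2\pi M^4M^{3/2}$. Since $m>2M^6$, rounding changes each value by at most $\pi/\sqrt M$. Hence
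\begin{equation*}
\kappa_{F_\xi}(X_i)\ge\sqrt{M_{v_i}}\,\big(1-\pi/\sqrt M\big)\ge1.
\end{equation*}
This applies to every layer if $\xi$ is free. It applies to all but at most one layer if $\xi=M_uM_v$ for a conflicting pair. Lemma~\ref{lem:layers}(a),(b) give $\kappa(X)\ge1$, so the optimal trace is at most $200n^3$.

Conversely, suppose that $|X|\le B$ and $\kappa(X)>\delta$. By Lemma~\ref{lem:layers}(a), for every layer and every free $\xi$,
\begin{equation*}
\kappa_{F_\xi}(X_i)>2^{-N}/\sqrt k\ge4^{-N}.
\end{equation*}
Apply Lemma~\ref{lem:sum} to the points $e(\xi\theta)$, $\theta\in X_i$, with $\varepsilon=4^{-N}$. As $\xi=1$ is free, every layer has at least $M$ points. The budget then gives $|X_i|\le M+kN^2\le M+N^3$. For every free $\xi$, the same lemma yields
\begin{equation*}
\Big|\sum_{\theta\in X_i}e(\xi\theta)\Big|\le N^3+O(N)\le2N^3.
\end{equation*}
By Lemma~\ref{lem:polygon}, each layer $X_i$ has a vertex $v_i$ such that all of its points, apart from at most $M/40$ {\it outliers}, are within $\eta$ of a regular $M_{v_i}$-gon through one of its points. Such a vertex and polygon can be found in polynomial time by trying all choices.

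We claim that any vertices $(v_i)$ found in this way form an independent set. Assume that $u=v_i$ and $v=v_j$ conflict for some $i\ne j$, and let $\xi=M_uM_v$. The function $e(\xi\theta)$ is constant on each of the two polygons, with values $\alpha$ and $\beta$, say. At every non-outlier of $X_i\uplus X_j$, its value is within $2\pi\xi\eta\le8\pi M^{-3/2}\le1/M$ of $\alpha$ or $\beta$. Define
\begin{equation*}
Q(z)=\big((z-\alpha)(z-\beta)\big)^{\lceil M/4\rceil}\prod_{\theta}\big(z-e(\xi\theta)\big),
\end{equation*}
where the product is over the outliers of the two layers. Then $\deg Q\le M/2+2+M/20<M$, and $\|Q\|_c\ge1$ because $Q$ is monic. The function $Q(e(\xi\theta))$ vanishes at the outliers and has modulus at most $2^MM^{-M/4}$ at the other points of the two layers. These layers have at most $4M$ points in total, so Lemma~\ref{lem:layers}(c) gives
\begin{equation*}
\kappa(X)\le\sqrt{4kM}\;2^MM^{-M/4}<2^{-N}\le\delta.
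\end{equation*}
This contradiction proves the claim.

Finally, run an algorithm that satisfies \eqref{eq:ratio}. If an independent set of size $k$ exists, the output has trace at most $200/(2500\delta)<1/(11\delta)$. By Lemma~\ref{lem:real}(b), its projection has $\kappa(X)>\delta$, and the search above finds an independent set of size $k$. We answer ``yes'' exactly when this happens, which decides Independent Set in polynomial time.
\end{proof}

\begin{corollary}\label{cor}
If $P\ne NP$, no polynomial-time algorithm for Problem~\ref{prob} on rings has any of the following guarantees.
\begin{enumerate}
\item[(a)] $r_{\mathcal A}\le2^{n^{1/101}}$.
\item[(b)] $r_{\mathcal A}\le c\,(1-\rho)^{-1}\big(\log_2\frac{2}{1-\rho}\big)^{-301}$, for a constant $c$.
\item[(c)] $r_{\mathcal A}\le(1-\rho)^{-(1-\varepsilon)}$ for a constant $\varepsilon\in(0,1)$, even on instances with $1-\rho\ge\frac12n^{-\lceil4/\varepsilon\rceil}$.
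\end{enumerate}
\end{corollary}

\begin{proof}
Take $\delta(n)=2^{-\lfloor n^{1/100}\rfloor}$ for (a) and (b), and $\delta(n)=n^{-\lceil4/\varepsilon\rceil}$ for (c). When $\delta/2\le1-\rho\le3\delta/2$, each guarantee is $o(1/(n^3\delta))$, and so it implies \eqref{eq:ratio} for large $n$.
\end{proof}

Part (b) shows that the bound \eqref{eq:trivial} is optimal up to a polylogarithmic factor. Part (c) shows that its exponent is optimal even when the stability margin is only polynomially small.

\begin{remark}
By \eqref{eq:dare}, $\tr(\Sigma)-n\le\tr(\Sigma^*)\le\tr(\Sigma)$. In both proofs, the final comparison with $1/(11\delta)$ remains strict after adding $n$. Hence Theorems~\ref{thm:torus} and~\ref{thm:ring} and Corollary~\ref{cor} also hold for the {\it a posteriori} objective studied in \cite{yejournal}.
\end{remark}

\section{Consecutive Placement}\label{sec:consec}

Theorem~\ref{thm:torus} excludes larger ratios than Corollary~\ref{cor}(a) does. We now show that this reflects a real difference between the torus and the ring. Consider the algorithm that ignores $A$ and returns $S_0=\{0,\dots,B-1\}$, and let $r_{con}$ be its ratio. The next result is a quantitative form of the observability property in \cite[Cor.~2.6]{tang}.

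\begin{theorem}\label{thm:consec}
Every ring instance of Problem~\ref{prob} has $r_{con}\le400\,n\,2^n$.
\end{theorem}

\begin{proof}
Let $S$ be optimal, and let $\omega,z$ attain $\tau(A,S_0)$. Denote by $\lambda_\xi$ the eigenvalue of $A$ at frequency $\xi\in\Z_n$. Order the frequencies by increasing $|\omega-\lambda_\xi|$. Let $U$ contain the first $B$ of them, and let $d$ be the value of $|\omega-\lambda_\xi|$ at the next one. Some nonzero combination of the first $B+1$ characters vanishes on $S$, so $\tau(A,S)\le d$.

Write $z_s=\sum_\xi c_\xi\zeta_\xi^s$, where $\zeta_\xi=e(\xi/n)$. Since $z$ vanishes on $S_0$, we have $\sum_\xi c_\xi Q(\zeta_\xi)=0$ whenever $\deg Q<B$. Taking for $Q$ the Lagrange polynomials $\ell_\xi$ of the points $\zeta_\xi$, $\xi\in U$, gives
\begin{equation*}
c_\xi=-\sum_{\xi'\notin U}\ell_\xi(\zeta_{\xi'})\,c_{\xi'},\qquad\xi\in U.
\end{equation*}
The product of $|\zeta_\xi-\zeta_{\xi'}|$ over all $\xi'\ne\xi$ equals $n$, and each factor is at most $2$. So the denominator of $\ell_\xi$ has modulus at least $n2^{B-n}$. Its numerator has modulus at most $2^{B-1}$ on the unit circle, and thus $|\ell_\xi(\zeta_{\xi'})|\le2^{n-1}/n$. It follows that $\|c\|\le2^n\|c'\|$, where $c'$ is the part of $c$ outside $U$. Therefore
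\begin{equation*}
\tau(A,S_0)\ge d\,\|c'\|/\|c\|\ge2^{-n}\tau(A,S).
\end{equation*}
By Lemma~\ref{lem:tau}, $\tr(\Sigma(S_0))\le200n2^n/\tau(A,S)\le400n2^n\,\tr(\Sigma(S))$.
\end{proof}

The following example shows that this algorithm does lose an exponential factor on some instances.

\begin{example}
Let $B=2h+1$ and $n=2B$. Let $\Pi$ be the orthogonal projection onto the frequencies $-h,\dots,h$, and let $A=(1-2^{-h})\Pi$.

If $S$ consists of the even nodes, then $\|(I-D)f\|^2=\|f\|^2/2$ on the range of $\Pi$. Hence $\|A(I-D)\|\le1/\sqrt2$ and $\tau(A,S)\ge1/4$.

Next, shift the consecutive selection to $\{-h,\dots,h\}$. The vector $f_s=\sin^{2h}(\pi s/n)$ lies in the range of $\Pi$, is at most $2^{-h}$ on this selection, and equals $1$ at $s=n/2$. Taking $\omega=1$ and $z$ proportional to $f-Df$ gives $\tau(A,S_0)\le(\sqrt n+1)2^{-h}$. By Lemma~\ref{lem:tau}, $r_{con}\ge2^{n/4-O(\log n)}$. By \eqref{eq:lip}, the same holds for a sufficiently close rational circulant matrix.
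\end{example}

\section{Conclusions}\label{sec:concl}

The inapproximability of KFSS does not depend on any difference between the candidate sensors. Unless $P=NP$, the best polynomial-time ratio for Problem~\ref{prob} on rings is $2^{n^{\Theta(1)}}$ in terms of the dimension, and it is $1/(1-\rho)$, up to a polylogarithmic factor, in terms of the spectral radius. We have not optimized the constants $1/101$ and $301$, and the exact exponent of $n$ remains open. Our hard instances use long-range, nonsymmetric coupling and have $\rho\to1$. The results do not cover circulant matrices that are symmetric or have bounded bandwidth, or a fixed value of $\rho$. These are natural classes in which to look for better algorithms.

\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:tau}:}
Write $\tau=\tau(A,S)$, and note that $0<\tau\le2$.

For the lower bound, let $\omega,z$ attain $\tau$. Put $u=\Sigma^{-1}z$ and $\gamma=z^H\Sigma^{-1}z=u^H\Sigma u$. Since $C_Sz=0$, Eq.~\eqref{eq:dare} gives $\Sigma^*u=z$, so $u^H\Sigma^*u=\gamma$. The vector $w=((1+\tau)\omega I-A)z$ has norm at most $2\tau$. By the Cauchy--Schwarz inequality,
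\begin{align*}
(1+\tau)^2\gamma^2&=|u^HA\Sigma^*u+u^Hw|^2\\
&\le u^H(A\Sigma^*A^T+I)u\,\big(u^H\Sigma^*u+\|w\|^2\big)\\
&\le\gamma(\gamma+4\tau^2).
\end{align*}
Hence $\gamma\le2\tau$, and $\|\Sigma\|\ge1/\gamma\ge1/(2\tau)$.

For the upper bound, we may take $\sigma=1$, since adding independent noise to the measurements cannot decrease $\Sigma$. Let $Y=\Sigma^{-1}$, and let $E=1/\|\Sigma\|$ be its least eigenvalue. We must show that $\tau\le200E$. This is clear if $E>1/32$, so assume that $E\le1/32$.

Eq.~\eqref{eq:dare} now reads $\Sigma=A(Y+D)^{-1}A^T+I$. By the matrix inversion lemma, for every $y$,
\begin{equation*}
y^HYy=\min_x\big\{x^HYx+\|Dx\|^2+\|y-Ax\|^2\big\}.
\end{equation*}
Let $x_0$ be a unit eigenvector of $Y$ for $E$. For $l\ge1$, let $x_l$ be the minimizer for $y=x_{l-1}$, and put $w_l=x_{l-1}-Ax_l$. Then
\begin{equation}\label{eq:energy}
E=x_l^HYx_l+\sum_{j=1}^l\big(\|Dx_j\|^2+\|w_j\|^2\big).
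\end{equation}
Since $Y\succeq EI$, this gives $\|x_l\|\le1$. Since $\|x_{j-1}\|\le\|x_j\|+\|w_j\|$, it also gives $\|x_l\|\ge1-\sqrt{lE}$.

Let $L=\lceil1/(32E)\rceil$, so that $1/32\le LE\le1/16$, and put $y_l=(I-D)x_l$. For $1\le l\le2L$, we have $\|y_l\|\ge1-\sqrt{1/8}-\sqrt{1/32}\ge0.46$. Define
\begin{equation*}
\phi_l=\frac{\min(l,2L-l)}{L},\qquad Z(\omega)=\sum_{l=0}^{2L}\phi_l\,\omega^ly_l.
\end{equation*}
Then $DZ(\omega)=0$. As $\sum_l\phi_l^2\ge2L/3$, Parseval's identity shows that the root mean square of $\|Z(\omega)\|$ over the unit circle is at least $0.37\sqrt L$.

The polynomial $(\omega I-A)Z(\omega)$ involves only the powers $\omega^l$ with $1\le l\le2L$, and its coefficients are
\begin{equation*}
\phi_{l-1}\big(w_l-Dx_{l-1}+ADx_l\big)+(\phi_{l-1}-\phi_l)Ay_l.
\end{equation*}
By \eqref{eq:energy} and $\phi_0=0$, its root mean square norm is at most $3\sqrt E+\sqrt{2/L}\le2.2/\sqrt L$. Comparing the two estimates gives $\tau\le6/L\le192E$.\hfill\QED

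\subsection*{Proof of Lemma~\ref{lem:real}:}
Let the tests be $\Omega_1,\dots,\Omega_J$. Let $\mathcal E_j$ be the span of the characters $(x,r)\mapsto\chi(x)e(jr/R)$ of $\Gamma$, for $\chi\in\Omega_j$. Since $R>2J$, the $2J$ spaces $\mathcal E_j$ and $\overline{\mathcal E_j}$ are mutually orthogonal. The factor $e(jr/R)$ has modulus one, so
\begin{equation}\label{eq:kappa}
\min_{0\ne f\in\mathcal E_j}\frac{\|Df\|}{\|f\|}=\frac{\kappa_{\Omega_j}(X)}{\sqrt n},
\end{equation}
and the same holds for $\overline{\mathcal E_j}$.

Let $\omega_j=e(j/(2J+2))$. Let $A_0$ act as $\omega_j$ on $\mathcal E_j$, as $\overline{\omega_j}$ on $\overline{\mathcal E_j}$, and as zero on the orthogonal complement of all these spaces. Then $A_0$ is real and spatially invariant, and $\|A_0\|=1$. Approximate the $n$ entries in one row of $(1-\delta)A_0$ by rationals to within $\delta/(2n)$, and let $A$ be the spatially invariant matrix with this row. This takes polynomial time, and $\|A-(1-\delta)A_0\|\le\delta/2$. The bounds on $\rho$ follow, and $\|A-A_0\|\le3\delta/2$.

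Proof of (a). Let $|\omega|=\|z\|=1$ and $Dz=0$. Distinct nonzero eigenvalues of $A_0$ are at least $2/(J+1)$ apart. Choose one that is nearest to $\omega$. Every other eigenvalue, including zero, is at distance at least $1/(J+1)\ge2/n$ from $\omega$. Write $z=f+g$, with $f$ in the chosen eigenspace and $g$ orthogonal to it. By \eqref{eq:kappa},
\begin{equation*}
\|f\|\le\sqrt n\,\|Df\|=\sqrt n\,\|Dg\|\le\sqrt n\,\|g\|,
\end{equation*}
so $\|g\|\ge1/(2\sqrt n)$. Hence $\tau(A_0,S)\ge n^{-3/2}$. Since $n\ge9$ and $\delta\le n^{-2}$, Eq.~\eqref{eq:lip} gives $\tau(A,S)\ge n^{-2}$. Lemma~\ref{lem:tau} yields $\tr(\Sigma(S))\le200n^3$.

Proof of (b). By \eqref{eq:kappa}, some unit vector $f$ in some $\mathcal E_j$ has $\|Df\|\le\delta$. The vector $z=f-Df$ satisfies $Dz=0$, $\|z\|\ge1/2$ and $\|(\omega_jI-A_0)z\|\le2\delta$. Thus $\tau(A,S)\le4\delta+3\delta/2$, and Lemma~\ref{lem:tau} yields $\tr(\Sigma(S))\ge1/(11\delta)$.\hfill\QED

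\subsection*{Proof of Lemma~\ref{lem:layers}:}
For $f\in\mathrm{span}(F^+)$, let $f_i=f(i,\cdot)$. By Fourier inversion on $\Z_k$, this identifies $\mathrm{span}(F^+)$ with the $k$-tuples of elements of $\mathrm{span}(F)$, and $\sum_i\|f_i\|_c^2=k\|f\|_c^2$. This proves (a).

The span of $F^-$ corresponds to the tuples with $\sum_if_i=0$. For such a tuple and any $j$, we have $\|f_j\|_c^2\le(k-1)\sum_{i\ne j}\|f_i\|_c^2$, and therefore $\sum_{i\ne j}\|f_i\|_c^2\ge\|f\|_c^2$. Taking $j$ to be the exceptional layer, if there is one, proves (b).

For (c), let $g$ attain $\kappa_F(X_i\uplus X_j)$. Take $f_i=-f_j=\sqrt{k/2}\,g$, and set the other components to zero.\hfill\QED

\subsection*{Proof of Lemma~\ref{lem:sum}:}
The $q\times M$ matrix $(z_s^j)$, $0\le j<M$, has rank $M$, so $q\ge M$. Renumber the points so that the first $M$ rows have a determinant $\Delta$ of largest modulus. Let $\ell_1,\dots,\ell_M$ be the Lagrange polynomials of $z_1,\dots,z_M$. By Cramer's rule and maximality, $|\ell_s(z_r)|\le1$ for all $r\le q$. The hypothesis gives $\|\ell_s\|_c\le\sqrt q/\varepsilon$, and so $|\ell_s|\le q/\varepsilon$ on the unit disc.

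In the rest of the proof, $r$ and $s$ range over $\{1,\dots,M\}$. Hadamard's inequality gives
\begin{equation*}
\prod_s\prod_{r\ne s}|z_s-z_r|=|\Delta|^2\le M^M,
\end{equation*}
so some $s$ has $\prod_{r\ne s}|z_s-z_r|\le M\le q$. For this $s$, we get $\prod_{r\ne s}|z-z_r|\le q^2/\varepsilon$ on the disc. The function $g(z)=\sum_{r\ne s}\log(1-\overline{z_r}z)$ is analytic in the open disc, with $g(0)=0$ and $\mathrm{Re}\,g\le h\triangleq\ln(q^2/\varepsilon)$. For $0<b<1$,
\begin{equation*}
b\,g'(0)=-2\int_0^1\big(h-\mathrm{Re}\,g(b\,e(\theta))\big)e(-\theta)\,d\theta.
\end{equation*}
The first factor in the integrand is nonnegative and has mean $h$. Letting $b\to1$ gives $|\sum_{r\ne s}z_r|=|g'(0)|\le2h$. Each of the remaining $q-M+1$ points contributes at most $1$ to the full sum.\hfill\QED

\subsection*{Proof of Lemma~\ref{lem:polygon}:}
All asymptotic statements refer to $N\to\infty$, and are uniform in the other data. In particular, $q=(1+o(1))M$ and $N^6=o(M)$. We use the normalized Fej\'er kernel
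\begin{equation*}
\Phi_L(\theta)=\Big|\frac1L\sum_{j=0}^{L-1}e(j\theta)\Big|^2=\sum_{|\xi|<L}\frac{L-|\xi|}{L^2}\,e(\xi\theta).
\end{equation*}
Its coefficients are nonnegative and sum to one, and $0\le\Phi_L(\theta)\le\min\{1,(2L|\theta|)^{-2}\}$. Moreover,
\begin{equation}\label{eq:fejer}
\sum_{r,s}\Phi_L(\theta_r-\theta_s)=\sum_{|\xi|<L}\frac{L-|\xi|}{L^2}\Big|\sum_se(\xi\theta_s)\Big|^2.
\end{equation}
Call an ordered pair $(r,s)$ {\it close} if $|\theta_r-\theta_s|\le\eta$. Say that it has {\it type $v$} if $\theta_r-\theta_s$ is within $\eta$ of $\frac1{M_v}\Z$.

We first show that few pairs are close. Take $L=M$. Every $\xi$ with $0<\xi<M$ is free, so \eqref{eq:fejer} is at most $q^2/M+4N^6\le2M$. A close pair contributes at least $(1-2\pi M\eta)^2\ge1/2$ to the left side. Hence at most $4M$ pairs are close.

Next, we count pairs that have a type. Take $L=M^4$. The diagonal terms show that \eqref{eq:fejer} is at least $q$. On the right side, the free frequencies and their negatives contribute at most $4N^6$. Every other frequency is a multiple of some $M_v$, and the multiples of $M_v$ contribute exactly
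\begin{equation*}
\frac1{M_v}\sum_{r,s}\ \sum_{j=0}^{M_v-1}\Phi_L\Big(\theta_r-\theta_s-\frac j{M_v}\Big).
\end{equation*}
In the inner sum, the term whose argument is nearest to zero is at most $1$. It is at most $(2L\eta)^{-2}=1/(4M)$ unless the pair has type $v$. The other arguments are at distance at least $1/(2M_v)$ from zero, so their terms total at most $M_v^3/L^2\le8M^{-5}$. Thus the inner sum exceeds the indicator of type $v$ by at most $1/M$. If $T$ is the number of triples $(r,s,v)$ such that $(r,s)$ has type $v$, then
\begin{equation*}
q\le4N^6+\frac1M\Big(T+\frac{Nq^2}{M}\Big),
\end{equation*}
and so $T\ge(1-o(1))q^2$. Close pairs account for at most $4MN=o(q^2)$ of these triples.

Form a graph on $\{1,\dots,q\}$ by joining $r$ and $s$ when $(r,s)$ has a type and is not close. For an edge of type $v$, the difference $\theta_r-\theta_s$ is within $\eta$ of a {\it non-integer} fraction with denominator $M_v$. Two such fractions with different prime denominators are at distance at least $1/(4M^2)>2\eta$ modulo one. Each edge therefore has exactly one type, and the average degree of the graph is $(1-o(1))q$.

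All three edges of a triangle have the same type. Indeed, the differences around the triangle sum to zero, so the three fractions sum to within $3\eta<1/(8M^3)$ of an integer. Their sum has denominator at most $8M^3$, so it is an integer. If the three prime denominators were not all equal, one of them would occur exactly once, and the sum could not be an integer.

For large $N$, more than half of the vertices have degree at least $0.99q$. Two of these, say $r$ and $s$, are therefore adjacent; let $v$ be the type of their edge. They have at least $0.98q$ common neighbors, and each of these is joined to $s$ by an edge of type $v$. So all but at most $0.02q\le M/40$ of the points are within $\eta$ of $\theta_s+\frac1{M_v}\Z$.\hfill\QED

\end{document}
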